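# STATISTICAL COOLING OUTPERFORMS REPEATED ITERATIVE IMPROVEMENT ON THE RANDOM-LINK TRAVELING SALESMAN PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aarts and van Laarhoven asked in 1985 whether statistical cooling (simulated annealing) differs fundamentally from repeated iterative improvement. We separate the two algorithms on the traveling salesman problem with $N$ cities and independent uniform edge lengths, when both propose uniformly random 2-changes. With high probability iterative improvement, started from a tour chosen independently of the lengths, ends at a length of order $\sqrt N$. So does the best of $\exp(N^\delta)$ such runs, for a constant $\delta>0$. In contrast, for every $\eta>0$ there is a $\delta'>0$ such that $t$ steps of geometric cooling, with $N^3\le t\le\exp(N^{\delta'})$, visit with high probability a tour of length $O(\sqrt N/(\ln t)^{1/2-\eta})$. A cubic number of cooling steps thus beats a stretched exponential number of restarts by an unbounded factor.

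## 1. Introduction

Statistical cooling [1,2] accepts deteriorations of the cost in order to leave local minima. A simpler remedy is to restart iterative improvement many times and keep the best result. Aarts and van Laarhoven [3] found that the two remedies performed about equally well on a 100-city traveling salesman problem. They closed their paper by asking whether the methods are fundamentally different.

Convergence theorems for a fixed instance [4] do not decide this question, and in that setting restarts can even have the better asymptotic success probability [5]. Finite-time guarantees for cooling are known for matchings [6], fractal landscapes [7] and planted bisections [8], although plain hill climbing also finds planted bisections [9]. There are constructed instances on which cooling beats every fixed temperature [10,11], or on which the Metropolis process beats greedy algorithms [12]. For the standard random models of the traveling salesman problem, the comparison with restarts has been made experimentally [13].

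We study the random-link model, in which the edge lengths are independent and uniform on $[0,1]$. It has been a test case for cooling since the work of Kirkpatrick and Toulouse [14]. Its optimal length tends to a constant [15], so tour lengths are also approximation ratios up to a constant factor. Engels and Manthey [16] bounded the expected ratio of 2-change local minima by $O(\sqrt N\ln^{3/2}N)$. Manthey and van Rhijn bounded the expected number of local minima [17] and gave lower bounds on the cost of cooling at or near equilibrium [18]. We know of no earlier matching lower bound for the minima that iterative improvement actually reaches, and of no polynomial-time guarantee for cooling below $\sqrt N$.

The present paper proves both. The scale $\sqrt N$ is easy to guess: if the tour edges have length about $\ell$, each takes part in about $N\ell^2$ improving moves. The difficulty is that a run has unlimited duration and examines the same edges repeatedly, so a few long edges might drive a long series of further improvements. We show that this is extremely unlikely. Cooling, on the other hand, creates moderately long edges at a controlled rate and uses them for exactly this purpose. We prove that it succeeds from every starting tour, without assuming or proving equilibrium. The principle that a chain can optimize without mixing is developed for other problems in ref. [19].

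Section 2 states the results. Iterative improvement is analysed in sec. 3 and the appendix, and statistical cooling in sec. 4. Section 5 contains conclusions.

## 2. The two algorithms

### 2.1. Definitions

Every pair $e$ of the $N$ cities has a length $w(e)$, and the lengths are independent and uniform on $[0,1]$. A tour $T$ is identified with its edge set and has cost $C(T)=\sum_{e\in T}w(e)$.

A *move*, or 2-change, removes two disjoint tour edges $ab$ and $cd$, traversed in the order $a,b,c,d$, and inserts $ac$ and $bd$. In each step one of the $N(N-3)/2$ moves is proposed uniformly at random.

*Iterative improvement* accepts the move if it lowers the cost. Ties have probability zero. *Statistical cooling* with control parameter $\beta>0$ accepts it with probability $\min\{1,\exp(-\Delta C/\beta)\}$. For fixed $\beta$ the transition matrix $P$ is reversible with respect to $q(T)\propto\exp(-C(T)/\beta)$.

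The *geometric schedule with $t$ steps* uses $\beta=1,\xi,\xi^2,\dots$ down to $1/N$, for a fixed $\xi\in[\frac12,1)$. The steps are divided equally among these values.

### 2.2. Results

Throughout, $N$ is sufficiently large.

**Theorem 1**

There are absolute constants $c,K,\delta>0$ with the following property. Start iterative improvement from a tour chosen independently of the lengths, and run it without a time limit. With probability at least $1-\exp(-2N^\delta)$, over the lengths and the proposals, the final tour satisfies

$$c\sqrt N\le C(T)\le K\sqrt N. \tag{1}$$

**Theorem 2**

For every $\gamma\in(0,\frac16)$ there is a $\delta'>0$ with the following property. Let $N^3\le t\le\exp(N^{\delta'})$, and put

$$\tau=\ln t,\qquad \beta_*=N^{-1/2}\tau^{-1/2+2\gamma},\qquad L=3\sqrt N\,\tau^{-1/2+3\gamma}. \tag{2}$$

With probability $1-o(1)$ the lengths are such that the following holds for every $\beta\in[\beta_*,2\beta_*]$ and every starting tour. The chain at $\beta$ visits a tour of cost at most $L$ within $t/\ln^2N$ steps, with probability at least $1-e^{-N}$.

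The geometric schedule spends more than $t/\ln^2N$ consecutive steps at some $\beta\in[\beta_*,2\beta_*]$. A union bound over the runs in theorem 1 therefore gives the comparison.

**Corollary**

Let $\gamma$ and $t$ be as in theorem 2. On one random instance, carry out the geometric schedule with $t$ steps. Also carry out up to $\exp(N^\delta)$ complete runs of iterative improvement, from tours chosen independently of the lengths. With probability $1-o(1)$,

$$\frac{\text{best cost found by iterative improvement}}{\text{best cost visited by statistical cooling}}\ \ge\ \frac c3\,(\ln t)^{1/2-3\gamma}.$$

### 2.3. Three inequalities

*Harris* [20]. Under a product measure, conditioning on an increasing event does not raise the probability of a decreasing event.

*Freedman* [21]. Let $\xi_i$ be adapted, with $|\xi_i|\le1$ and $\sum_i\Pr(\xi_i\ne0\mid\text{past})\le\Lambda$. Then

$$\Pr\Big\{\sup_k\Big|\sum_{i\le k}\big(\xi_i-\mathrm E(\xi_i\mid\text{past})\big)\Big|\ge x\Big\}\le2\exp\Big(-\frac{x^2}{2\Lambda+2x}\Big). \tag{3}$$

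*Janson* [22]. Given finitely many independent events and a family of sets $S$ of these events, let $B_S$ mean that all events in $S$ occur. Put $\mu=\sum_S\Pr(B_S)$. Let $\Delta$ be the sum of $\Pr(B_S\cap B_{S'})$ over ordered intersecting pairs, including $S=S'$. Then

$$\Pr\{\text{no }B_S\text{ occurs}\}\le\exp(-\mu^2/2\Delta). \tag{4}$$

## 3. Analysis of iterative improvement

### 3.1. Rounds and trials

Put

$$X=N^{0.001},\qquad D=X^{1.2},\qquad R=X^{0.01}.$$

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $\exp(-\Omega(R))$. This property is preserved by intersections of polynomially many events.

Choose $t_1=2^kN$ in $(N^2/200,N^2/100]$. Define the length scale

$$\ell_t=\begin{cases}1&t\le N,\\ \sqrt{N/t}&N\le t\le t_1,\\ \sqrt{N/t_1}&t\ge t_1.\end{cases}$$

The *rounds* are the time intervals $(0,N],(N,2N],\dots,(t_1/2,t_1]$ and $(t_1,\infty)$. Within a round, $\ell$ denotes the value of $\ell_t$ at its beginning. A finite round has $N/\ell^2$ steps. In the last round $100\le N\ell^2\le200$.

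Let $T_t$ be the tour after $t$ steps, and put $V_t=\sum_{e\in T_t}w(e)^2$. Let $H$ be the graph of all edges that have belonged to the tour so far. Let $H^*$ consist of those that have belonged to it at some time from $t_1$ onwards.

A *trial* is a proposal, specified by the two edges to be removed and the two edges *offered*. Two disjoint edges can be removed in at most two distinct trials. The *threshold* $s$ of a trial is the total length of the edges to be removed. A trial is

- *close* if the edges to be removed are at distance at most 3 in $H$;
- *early* if one of its offered edges was offered before, during the first $N^{7/4}$ steps;
- *clean* if it is neither close nor early and has not been made before.

An accepted clean trial is a *clean move*. It inserts two edges outside $H$. Any other accepted trial is an *irregular move* if it inserts an edge outside $H$, and an *old move* otherwise. A repeated trial that offers an edge outside $H$ was rejected before and is rejected again.

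Consider the following conditions, with constants $K_1,K_2$ to be fixed in subsec. 3.4.

(i) Each city has taken part in at most $5N^{3/4}$ of the first $N^{7/4}$ trials, and in at most $N/20$ of the first $t_1$ trials.

(ii) Every edge of $T_t$ has length at most $X\ell_t$.

(iii) All degrees in $H$ are at most $D$.

(iv) $V_t\le K_1N\ell_t^2$.

(v) $|H^*|\le K_2N$ and $\sum_{e\in H^*}w(e)^2\le K_2$.

We stop the process when one of them first fails. All statements in subsecs 3.2–3.5 and the appendix concern this stopped process. Even at the stopping time, (ii) and (iii) hold with $3X$ and $2D$. We shall show that w.o.p. each condition holds up to and including that time, so that the process is never stopped.

A given city takes part in each step with conditional probability $4/N$. Hence (i) holds w.o.p.

When we sum conditional probabilities over a finite round, we condition on the past before each proposal. In the last round we also condition on the proposal, so that the sums range over the distinct trials made.

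### 3.2. The distribution of the offered lengths

The past consists of the proposals, their outcomes and the lengths of the edges of $H$. Put

$$A_s=\{(y,y')\in[0,1]^2:\ y+y'<s\}.$$

Its area lies between $s^2/4$ and $s^2/2$.

**Lemma 1**

Condition on the past and on the present trial, with offered lengths $y,y'$.

(a) The acceptance probability is at most $s$ if at least one offered edge is outside $H$, and at most $s^2/2$ if both are.

(b) If the trial is clean, $|f|\le1$, and $f$ vanishes outside $A_s$, then

$$\Big|\mathrm Ef(y,y')-\int_{A_s}f\Big|\le N^{-1/3}s^2. \tag{5}$$

**Proof**

Each rejection says that the sum of two lengths is at least a known threshold. The lengths outside $H$ are therefore independent uniform variables conditioned on an increasing event. Harris' inequality gives (a).

For (b), let the trial replace $ab,cd$ by $ac,bd$. An earlier trial offering $ac$ is determined by two edges $aa',cc'$ of $H$, so there are at most $D^2$ of them. The present trial is not early, so each had threshold $O(XN^{-3/8})$. Its other offered edge $a'c'$ is outside $H$, because the present trial is not close. Moreover $a'c'\ne bd$, since otherwise the present trial would be repeated or close. The same statements hold with the roles of $ac$ and $bd$ exchanged.

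By Harris' inequality, with probability $1-O(D^2XN^{-3/8})\ge1-N^{-1/3}$ each of these other offered edges exceeds its threshold by itself. In that case the past places no restriction on $(y,y')$, which is uniform on the unit square given all other lengths. In the remaining case the acceptance probability given all other lengths is still at most $s^2/2$. This proves eq. (5). ■

In particular, a clean trial is accepted with probability at least $s^2/5$.

### 3.3. Irregular and old moves

**Lemma 2**

W.o.p. there are at most $N^{0.8}$ irregular moves. Moreover, for each city $v$, at most $R$ of them involve $v$ or a current neighbour of $v$ in $H$.

**Proof**

Fix a city $z$, and sum the conditional probabilities of an irregular move involving $z$.

At any step of a finite round, $O(D^3)$ close trials and $O(N^{3/4})$ early trials involving $z$ are available. By lemma 1(a) the round contributes

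$$O\Big(\frac N{\ell^2}\cdot\frac{D^3X\ell+N^{3/4}X^2\ell^2}{N^2}\Big)=O(X^2N^{-1/4}).$$

In the last round, $O(D^5)$ distinct close trials and $O(D^2N^{3/4})$ distinct early trials involve $z$. They contribute $O(D^5XN^{-1/2}+D^2X^2N^{-1/4})$.

The total is thus at most $N^{-0.24}$ for each $z$. It is at most $N^{0.76}$ for all cities together, and at most 1 for $v$ and its neighbours. Now apply eq. (3). ■

An old move exchanges the two pairs of opposite sides of a 4-cycle $Q$ in $H$. We need the following observation.

(∗) *Either $Q$ was completed in $H$ by an irregular move, or the old move repeats the clean move that completed $Q$.*

Indeed, suppose that a clean move from $ab,cd$ to $ac,bd$ completed $Q$. If $Q$ contained just one inserted edge, its other three sides would make that move close. So $Q$ contains both. Its other sides are $ab,cd$, since sides $ad,bc$ would also make the move close. Only one direction of the exchange lowers the cost, which proves (∗).

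Let $W$ be the set of cities within distance 1, in the final graph $H$, of a city of an irregular move. Every old move has all its cities in $W$. This is immediate in the first case of (∗). In the second case $ab$ and $cd$ have been reinserted by earlier irregular or old moves, and the claim follows by induction on time.

Let $F$ be the set of edges of $H$ that meet $W$. By lemma 2, w.o.p.

$$|F|\le N^{0.82}. \tag{6}$$

All edges of irregular and old moves lie in $F$. At most $|F|$ clean moves involve an edge of $F$, because each such move adds a new edge to $F$.

### 3.4. The sum of the squared lengths

**Lemma 3**

For suitable $K_1,K_2$, conditions (iv) and (v) hold w.o.p.

**Proof**

The mean of $y^2+y'^2$ over $A_s$ is at most $s^2/3$. For $s\le1$ there is equality. For $1<s\le\sqrt3$, the parts of the triangle cut off by the unit square have $y^2+y'^2>1\ge s^2/3$. For larger $s$ the mean is at most $2/3$, since both marginal densities are nonincreasing on $[0,1]$.

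The squared lengths of the two removed edges sum to at least $s^2/2$. A clean move therefore changes $V$ by at most

$$\zeta-s^2/6,\qquad\text{where }\ \zeta=y^2+y'^2-s^2/3\ \text{ and }\int_{A_s}\zeta\le0.$$

In each round, the conditional expectations of $s^2$ for clean trials sum to at most $N^{1.01}$. This follows from $s\le2X\ell$, since a finite round has $N/\ell^2$ steps and the last round has at most $(DN)^2$ distinct trials. By eqs (3) and (5), w.o.p. the sum of $\zeta$ over the clean moves of any interval in the round is at most $N^{0.71}\ell^2$.

Next consider the part of $V$ carried by $F$. It is always $O(|F|X^2\ell^2)$, and clean moves change it by $O(|F|X^2\ell^2)$ in total. Hence the net effect on $V$ of all irregular and old moves in an interval is also $O(|F|X^2\ell^2)$, however many there are. Thus w.o.p., for all intervals $(t,t']$ within a round,

$$V_{t'}+\frac16\sum s^2\le V_t+N^{0.9}\ell^2, \tag{7}$$

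where the sum is over the clean moves in the interval.

In a finite round, (i) and (iii) leave at least $0.8N$ clean trials available to every tour edge. The expected contribution of step $i+1$ to $\sum s^2$ is then at least

$$\frac1{10N}\sum_{e\in T_i}w(e)^4\ge\frac{V_i^2}{10N^2}.$$

By eq. (3), w.o.p.

$$\sum s^2\ge\sum_{t\le i<t'}\frac{V_i^2}{10N^2}-N^{0.9}\ell^2. \tag{8}$$

We claim that $V\le1000N\ell^2$ at the beginning of every round. This is trivial for the first two rounds. If it holds for a given round, eq. (7) gives $V\le1001N\ell^2$ throughout that round. If the round is finite and completed, $V$ cannot remain above $250N\ell^2$, since eqs (7) and (8) would then make it negative. By eq. (7) again, $V\le500N\ell^2$ at the end. As $\ell^2$ is halved for the next round, the claim follows. This proves (iv) with $K_1=2002$.

In the last round eq. (7) gives $\sum s^2\le K_3$ for an absolute constant $K_3$. Each edge of $H^*$ belongs to $T_{t_1}$ or to $F$, or is inserted by a clean move of this round. Hence

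$$\sum_{e\in H^*}w(e)^2\le V_{t_1}+K_3+o(1).$$

It remains to bound $|H^*|$. An edge outside $F$ is in the tour during a single time interval. If two such edges meet in a trial of the last round, then both belong to $T_{t_1}$ or one was present when the other arrived. So the number of distinct trials in this round is at most

$$2(N+|F|)\,|H^*|\le4K_2N^2.$$

Apply lemma 1(a) and eq. (3) to the first $4K_2N^2$ clean trials of the round. W.o.p. they yield at most $K_2N/4$ moves with $s^2\le1/(10N)$. At most $10K_3N$ clean moves have a larger threshold. Consequently

$$|H^*|\le2N+K_2N/2+20K_3N.$$

Both parts of (v) follow if $K_2$ is large enough. ■

### 3.5. The degrees and the longest edge

**Lemma 4**

Condition (iii) holds w.o.p.

**Proof**

Fix a city $v$ and a round. Let $A$ count the clean moves involving $v$ in this round. Let $B$ count those whose new edge at $v$ has length at most $\ell$, and call these edges *light*.

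The marginal density of $y$ on $A_s$ is nonincreasing, and $s\le2X\ell$. By lemma 1, an increase of $B$ is at least $1/(5X)$ times as likely as an increase of $A$. Thus $\exp(A/(20X)-B)$ is a supermartingale, and w.o.p.

$$A\le20X(B+R). \tag{9}$$

Say that a light edge *escapes* if its first stay in the tour is not ended by a clean move of this round. The conditional probabilities of such a removal are each $o(1)$, and their sum is $O(1)$. Indeed, in a finite round each of the $N/\ell^2$ terms is $O(\ell^2/N)$ by (iv). In the last round their sum is at most $\sum_{f\in H^*}(\ell+w(f))^2=O(1)$ by (v). So, given the past at its insertion, a light edge escapes with probability at least a constant $p_0>0$.

Suppose that a light edge $e$ escapes but leaves the tour during the round. If an irregular move removes it, that move involves $v$. Otherwise an old move on a 4-cycle $Q$ removes it. This cannot repeat an earlier move, since $e$ has never been removed. By (∗), an irregular move completed $Q$ during the stay of $e$, and that move involved $v$ or a neighbour of $v$ in $H$.

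The tour has two edge positions at $v$, and a move involving $v$ replaces the edge in one of them. The stays in one position are disjoint in time. By lemma 2, at most $R+1$ light edges escape in each position. But if $4R/p_0$ light edges succeed each other in one position, then w.o.p. more than $R+1$ of them escape. Hence $B=O(R)$ w.o.p.

Summing eq. (9) over the rounds and adding the irregular moves, the degree of $v$ is $O(XR\ln N)<D$. ■

**Lemma 5**

Condition (ii) holds w.o.p.

The proof is given in the appendix.

### 3.6. Proof of theorem 1

By lemmas 3–5, w.o.p. the process is never stopped. The cost does not increase, and $C(T_{t_1})\le(NV_{t_1})^{1/2}=O(\sqrt N)$. This is the upper bound in eq. (1).

For the lower bound, call an edge *tiny* if its length is at most $\varepsilon N^{-1/2}$. By eq. (5), a clean trial inserts a tiny edge with probability at most

$$2\varepsilon N^{-1/2}s+N^{-1/3}s^2.$$

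The second terms sum to $o(N)$ over all rounds.

In a finite round the conditional mean of $s$ is $O(\ell)$ by (iv), so the first terms sum to $O(\varepsilon\sqrt N/\ell)$. Over all finite rounds this is a geometric series with sum $O(\varepsilon N)$. In the last round, (v) and the Cauchy–Schwarz inequality bound the sum of $s$ over distinct trials by

$$2|H^*|\sum_{e\in H^*}w(e)=O(N^{3/2}).$$

This round therefore also contributes $O(\varepsilon N)$.

By eq. (3), w.o.p. clean moves insert $O(\varepsilon N)$ tiny edges. Other moves insert only edges of $F$, and w.o.p. $T_0$ contains fewer than $N/10$ tiny edges. For a small absolute constant $\varepsilon$, fewer than $N/2$ tiny edges ever belong to the tour. Every tour visited then has cost at least $\varepsilon\sqrt N/2$.

The failure probability is $\exp(-\Omega(R))$, so we may take $\delta=10^{-6}$. ■

## 4. Analysis of statistical cooling

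Put

$$u=N^{-1/2},\qquad m=\lceil4/\gamma\rceil+1,\qquad j=2m+2,\qquad\delta'=1/(2j+12).$$

Then $\ln N\le\tau\le N^{\delta'}$. Implied constants in this section may depend on $\gamma$. An edge is

- *short* if its length is at most $\tau^{-1/2}u$;
- *medium* if its length is at most $\tau^{1/2+\gamma}u$;
- *heavy* if its length is at least $\tau^{-1/2+3\gamma}u$.

Let $G$ be the graph of all edges of length at most $\tau^2u$.

We shall find many routes from every expensive tour to cheaper tours, all over low barriers. We then show that few routes pass through any one transition.

### 4.1. Routes to cheaper tours

Take tour edges $e_1,\dots,e_j$, any two separated by at least two other tour edges. They define a sequence of $j-1$ moves, which we call a *fork*.

The first move removes $e_1=ab$ and $e_2$. The two inserted edges are *carriers*, with *anchors* $a$ and $b$ respectively.

The first *arm* now processes $e_3,\dots,e_{m+2}$. If the current carrier at $a$ is $az$, the next move removes $az$ and the next $e_i$. It inserts one edge at $z$, which is left behind, and one at $a$, which becomes the carrier. The second arm processes $e_{m+3},\dots,e_j$ in the same way at $b$. Each arm is a chain of the kind used by Lin and Kernighan [23].

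A fork is *good* if three requirements are met:

- the $2m$ edges left behind and the two final carriers are short;
- all other carriers are medium;
- $e_j$ is heavy.

Along a good fork, the total length of the inserted edges present at any time is at most

$$h=3\tau^{1/2+\gamma}u. \tag{10}$$

At its end the cost has fallen by at least $\frac12\tau^{-1/2+3\gamma}u$.

**Lemma 6**

With probability $1-o(1)$, every tour with $C(T)>L$ has at least one of the following:

(a) at least $N\tau^{-3}/8$ good forks on pairwise disjoint sets of cities;

(b) at least $N$ moves that remove an edge outside $G$ and lower the cost by at least $\tau^2u/2$.

**Proof**

*Tours with at least $N\tau^{-3}$ heavy edges.* Fix a tour and disjoint sets $M_1,\dots,M_j$ of its edges, all separated as above, with

$$|M_i|\ge N/(8j)\quad(i<j),\qquad|M_j|\ge N\tau^{-3}/8. \tag{11}$$

We first show that some choice $e_i\in M_i$ meets the requirements on the inserted edges.

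The inserted edges follow a fixed multigraph on $\{1,\dots,j\}$. It has two edges between 1 and 2. Each $i\ge3$ is joined to 1 and to its predecessor in its arm, where both arms start from 2. The length bound $p_g$ required of an inserted edge $g$ depends only on the two sets it joins. The events $w(g)\le p_g$ are independent, so eq. (4) applies.

Let $J$ be a nonempty edge set of the multigraph, and let $I$ be the set of its endpoints. Two forks that share the inserted edges corresponding to $J$ use the same $e_i$ for all $i\in I$. It follows that

$$\frac\Delta{\mu^2}\le\sum_J\frac1{\Phi(J)},\qquad\Phi(J)=\prod_{i\in I}|M_i|\prod_{g\in J}p_g.$$

Every vertex has at most two edges to smaller vertices, so $|J|\le2|I|-2$. If the inequality is strict, then $\Phi(J)=\Omega(N^{3/2}\tau^{-j-3})$.

In the case of equality, $I$ consists of 1, 2 and an initial segment of each arm. Up to constants, the factors of $\Phi(J)$ are then as follows.

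- Vertices 1 and 2, with their two edges, contribute $N\tau^{1+2\gamma}$.
- Each further vertex that is not last in its arm contributes $\tau^\gamma$.
- The last vertex of an arm contributes at least $\tau^{-4}$.

A last vertex occurs only together with its $m-1$ predecessors in the arm, and $\gamma(m-1)\ge4$. Hence in all cases $\Phi(J)=\Omega(N\tau^{1+2\gamma})$.

By eq. (4) the failure probability is $\exp(-\Omega(N\tau^{1+2\gamma}))$. This permits a union bound over the at most $N!\,(j+1)^N$ choices of the tour and the sets.

Now take a tour with at least $N\tau^{-3}$ heavy edges. By selecting every third edge we obtain separated sets of at least twice the sizes in eq. (11), with all edges of $M_j$ heavy. Repeatedly choose a good fork and delete its edges from the sets. This gives (a).

*The remaining tours.* Edges that are not heavy contribute at most $L/3$ to the cost. Heavy edges in $G$ contribute at most $N\tau^{-3}\cdot\tau^2u\le L/3$. The edges outside $G$ thus contribute more than $L/3$, and

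$$\sum_{e\in T\setminus G}w(e)^2\ge\tau^2uL/3\ge\tau^{3/2}. \tag{12}$$

Fix a tour, condition on its lengths and assume eq. (12). Consider a move whose longer removed edge is outside $G$ and has length $w$. With probability $w^2/16$ both offered lengths are at most $w/4$, and the move is then as required in (b).

Each edge is offered by at most two moves. We can therefore split the moves into three classes, within each of which the offered edges are distinct. In one class the expected number of successes is at least $N\tau^{3/2}/100$. By Chernoff's bound there are at least $N$ successes, except with probability $\exp(-\Omega(N\tau^{3/2}))$. A union bound over the tours completes the proof. ■

### 4.2. Counting the routes backwards

For edge sets $U$ and $Z$, a *$(U,Z)$-square* is a 4-cycle with a marked side in $U$, the opposite side in $Z$, and the other two sides in $G$. These last two sides are its *rungs*.

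**Lemma 7**

With probability $1-o(1)$ the following statements hold.

(a) Any two cities have at most $\tau^5$ common neighbours in $G$.

(b) Let $\Lambda$ be a positive integer. If $U\subseteq G$, $|U|,|Z|\le\Lambda N$, and $Z$ has maximum degree at most $j$, then there are at most $\Lambda^2\tau^{11}N$ $(U,Z)$-squares.

**Proof**

The expected number of common neighbours is at most $\tau^4$, so (a) follows from Chernoff's bound.

For (b) we use the disjoint-family bound of Erdős and Tetali [24]. Fix arbitrary sets $U,Z$ of size at most $\Lambda N$. There are at most $2\Lambda^2N^2$ candidate squares, each having both rungs in $G$ with probability $\tau^4/N$. The probability that $k=\lceil\Lambda^2\tau^5N\rceil$ squares without common rungs exist is at most

$$\Big(\frac{2e\Lambda^2N\tau^4}k\Big)^k\le e^{-k}.$$

This permits a union bound over the at most $N^{4\Lambda N}$ pairs $U,Z$ and over all $\Lambda$.

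Now assume the conditions in (b). Given one rung of a square, there are at most $2j$ choices for its side in $Z$. The fourth city is then a common $G$-neighbour of two known cities. So each rung lies in at most $2j\tau^5$ squares. Taking a maximal family without common rungs, we find at most $4j\tau^5k$ squares in total. ■

From now on fix lengths for which lemmas 6 and 7 hold. For an edge set $Z$ define

$$\Pi_0(Z)=Z\cap G,\qquad\Pi_{k+1}(Z)=\Pi_k(Z)\cup\{\text{rungs of }(\Pi_k(Z),Z)\text{-squares}\}.$$

These sets increase with $Z$. If $Z$ has maximum degree at most $j$, then $m+1$ applications of lemma 7(b) bound the number of $(\Pi_m(Z),Z)$-squares by $N\tau^{O(1)}$.

For a good fork of $T$, let $T^+$ consist of $T$ and all edges inserted by the fork. Call the fork *sparse* if each inserted edge is the $T^+$-side of at most $\tau^\kappa$ of the $(\Pi_m(T^+),T^+)$-squares.

If the constant $\kappa$ is large enough, at least half of the forks in lemma 6(a) are sparse. To see this, let $Z$ consist of $T$ and the inserted edges of all these forks. It has maximum degree at most $j$ and contains each $T^+$. Each of its $N\tau^{O(1)}$ squares is charged, through its $Z$-side, to at most one fork. The claim follows by averaging over the forks.

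For every tour with $C(T)>L$ we now select at least $N\tau^{-3}/16$ *routes*. They are either sparse good forks on disjoint sets of cities, or distinct moves from lemma 6(b).

An initial part of a route is *steep* if it has removed an edge outside $G$. By eq. (10) and lemma 6(b), the cost after a steep part is at most $C(T)-\tau^2u/2$.

The *active carrier* of a fork is the current carrier of the first arm until that arm is finished, and that of the second arm afterwards.

**Lemma 8**

Given a tour $Z$ and an edge $g\in Z$, at most $\tau^{O(1)}$ tours $T$ reach $Z$ by a nonsteep initial part of a selected fork with active carrier $g$.

**Proof**

We reconstruct the moves made, after guessing their number. All their edges lie in $G$, and $Z\subseteq T^+$.

First undo the moves of the active arm. In each of them the new carrier is opposite to the edge left behind, which lies in $\Pi_0(Z)$. By sparseness there are at most $\tau^\kappa$ possible squares, and two choices for which rung is the previous carrier. This leads back to the initial carrier of the arm.

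In the first move of the fork, this carrier is opposite to the initial carrier of the other arm. If the other arm has not started, that edge lies in $\Pi_0(Z)$. If it is finished, its final carrier and all edges it left behind lie in $\Pi_0(Z)$. Working backwards, its initial carrier then lies in $\Pi_m(Z)$. In both cases sparseness leaves at most $\tau^\kappa$ choices for the first move.

Finally, if the other arm is finished, guess its anchor $a$ and reconstruct it forwards. Given the carrier $az$, the edge $zc$ left behind by the next move belongs to $Z$, so there are two choices for $c$. That move removes an edge $cd$ and inserts $ad$. Thus $d$ is a common $G$-neighbour of $a$ and $c$, and there are at most $\tau^5$ choices for it.

There are fewer than $j$ moves, and together with $Z$ they determine $T$. ■

### 4.3. Proof of theorem 2

We use the method of paths and flows [25,26] for the chain killed on leaving

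$$\mathscr B=\{T:\ C(T)>L\}.$$

Let each $T\in\mathscr B$ send a flow $q(T)$, divided equally among its routes. A route then carries at most $16\tau^3q(T)/N$. For $\beta\in[\beta_*,2\beta_*]$ we have

$$\frac{\tau^{-1/2+3\gamma}u}{2\beta}\ge\frac{\tau^\gamma}4,\qquad\frac{\tau^2u}{2\beta}\ge\tau^2,\qquad\frac h\beta\le3\tau^{1-\gamma}. \tag{13}$$

*Flow ending at a tour $Z$.* By lemma 8, with $N$ choices for $g$, at most $N\tau^{O(1)}$ tours have a nonsteep route ending at $Z$. Each has only one such route. At most $N^{2j}$ tours have any route ending at $Z$. By eq. (13), the total flow ending at $Z$ is at most

$$\big(\tau^{O(1)}e^{-\tau^\gamma/4}+N^{2j}e^{-\tau^2}\big)\,q(Z)\le q(Z)/4. \tag{14}$$

*Flow through a transition $Z\to Z'$.* Put $q_{\min}=\min\{q(Z),q(Z')\}$. Consider first the routes whose part before this transition is not steep. Either they start at $Z$, or the active carrier is one of the two edges being removed. By lemma 8 they come from $\tau^{O(1)}$ tours $T$. Each of these tours has at most one route through the transition, and satisfies $q(T)\le e^{h/\beta}q_{\min}$.

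For routes that are already steep, both $Z$ and $Z'$ have cost at most $C(T)-\tau^2u/2$. Their total flow is at most $N^{2j}e^{-\tau^2}q_{\min}\le q_{\min}/N$.

Since $q(Z)P(Z,Z')\ge q_{\min}/N^2$, the flow through the transition is at most

$$N\tau^{O(1)}e^{3\tau^{1-\gamma}}q(Z)P(Z,Z')=Nt^{o(1)}q(Z)P(Z,Z'). \tag{15}$$

Let $f$ vanish outside $\mathscr B$, and take norms and inner products in $L^2(q)$. The triangle inequality and eq. (14) give

$$\|f\|\le\Big(\sum_{\text{routes}}\text{flow}\cdot\big(f(\text{start})-f(\text{end})\big)^2\Big)^{1/2}+\tfrac12\|f\|.$$

Apply the Cauchy–Schwarz inequality along each route, and then eq. (15). This yields

$$\|f\|^2\le Nt^{o(1)}\langle f,(I-P)f\rangle.$$

The restriction of $P$ to $\mathscr B$ therefore has largest eigenvalue at most $1-\lambda$, where $\lambda=t^{-o(1)}/N$. It is self-adjoint with nonnegative entries, so the same bound holds for its norm. Consequently, from any tour $T$,

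$$\Pr\{\text{the chain stays in }\mathscr B\text{ for }k\text{ steps}\}\le q(T)^{-1/2}e^{-\lambda k}. \tag{16}$$

All costs lie in $[0,N]$, so $\ln(1/q(T))\le\ln N!+N/\beta\le N^{3/2}t^{o(1)}$. For $k=\lfloor t/\ln^2N\rfloor$ and $t\ge N^3$ we have $\lambda k\ge N^{3/2}t^{1/6-o(1)}$. The right-hand side of eq. (16) is thus less than $e^{-N}$. ■

## 5. Summary and conclusions

For the random-link problem with uniformly proposed 2-changes, the question of ref. [3] has a definite answer. With high probability:

(i) iterative improvement from a tour independent of the lengths ends at a cost of exact order $\sqrt N$;

(ii) $\exp(N^\delta)$ such runs improve this by at most a constant factor;

(iii) geometric cooling visits, within $N^3$ steps, a tour that is better by an unbounded factor.

In the range of theorem 2, the guaranteed advantage grows almost as the square root of the logarithm of the number of steps.

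The results are asymptotic, and we have not optimized the constants. Theorem 2 concerns the best tour visited, not the last one, and its bound remains far above the optimal cost. We have not proved a matching lower bound for cooling. The analysis of sec. 3 relies on the independence of the lengths, so it does not settle the comparison for Euclidean instances or for the square grids of ref. [3].

## Appendix

**Proof of lemma 5**

Write $x(e)=w(e)/\ell_t$, and put $x_0=X^{0.8}$ and $x_1=X^{0.9}$. Call an edge *long* if $x(e)\ge x_0$. The proof has three stages.

(a) *W.o.p. every long tour edge always has at least $N/2$ clean trials available.*

This was shown for the finite rounds in subsec. 3.4. In the last round, each clean trial of a long edge $e$ is accepted with probability at least $x_0^2/(5N)$. If $e$ took part in $N/4$ clean trials in that round, then w.o.p. at least $x_0^2/40>2D$ would be accepted. Each adds a new edge at each end of $e$, contrary to (iii).

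Thus w.o.p. fewer than $N/4$ trials of $e$ are lost in this way. At most $N/10$ others offer an edge that was offered in a finite round, and $O(D^3)$ are close. This proves the claim. We also stop the process if the claim fails.

(b) *An exponential supermartingale.*

We use a truncated high moment, in the spirit of Povzner's estimates in kinetic theory [27]. Let $p=10^5$ and

$$\varphi(x)=\begin{cases}(x/x_1)^p&x\le x_1,\\1+p(x/x_1-1)&x\ge x_1,\end{cases}\qquad\Psi_t=\sum_{e\in T_t}\varphi(x(e)).$$

The function $\varphi$ is convex, with $\varphi(0)=0$ and $\varphi(x_0)=N^{-10}$. The bound $\Psi_t\le R$ implies (ii). We show that while it holds,

$$\mathrm E\big(e^{\Psi_{t+1}-\Psi_t}\mid\text{past}\big)\le\exp(N^{-8}). \tag{A1}$$

Here and in stage (c) we always condition on the past before the proposal.

First keep the scale $\ell_t$ fixed, and put $\bar\varphi=\min\{\varphi,1\}$. A move that removes no long edge raises $\Psi$ by $O(N^{-10})$. Assign every other trial to its longer edge. If the removed edges have scaled lengths $x\ge x'$, with $x\ge x_0$, then by convexity an accepted move satisfies

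$$\Delta\Psi\le\varphi(x+x')-\varphi(x)-\varphi(x')=O\big(\bar\varphi(x)\min\{1,x'/x_0\}\big). \tag{A2}$$

For $x\le x_1$ the last estimate follows from the bound $x'\varphi'(2x)\le p2^{p-1}\varphi(x)x'/x$. For $x>x_1$ the middle expression is at most $p\min\{1,x'/x_1\}$.

Fix a long edge with scaled length $x$. At most $2D$ of its trials offer an edge of $H$. Each other trial assigned to it is accepted with probability at most $2x^2\ell_t^2$. By (iv), the sum of $x'$ over the tour is $O(N)$. Increases of $\Psi$ in these trials therefore contribute

$$O\Big(\frac{\bar\varphi(x)}{N^2}\Big(\frac{Nx^2\ell_t^2}{x_0}+D\Big)\Big)=o\big(\bar\varphi(x)x^2\ell_t^2/N\big) \tag{A3}$$

to $\mathrm E(e^{\Delta\Psi}-1)$. Here we used $N\ell_t^2\ge1$ and $D=o(x_0^2)$.

By (iv) there are $o(N)$ long edges. So, by stage (a), the fixed edge has at least $N/3$ clean trials with a partner that is not long. In each, by eq. (5), both offered scaled lengths are at most $x/4$ with probability at least $x^2\ell_t^2/20$. In that event $\Delta\Psi\le2\varphi(x/4)-\varphi(x)\le-\varphi(x)/2$. These outcomes contribute

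$$-\Omega\big(\bar\varphi(x)x^2\ell_t^2/N\big), \tag{A4}$$

which dominates eq. (A3).

Finally, changing the scale from $\ell_t$ to $\ell_{t+1}$ multiplies $\Psi$ by $1+O(\ell_t^2/N)$. By eq. (A2), the value being multiplied is $O(\Psi_t+N^{-9})$. Since $\varphi(x)\le R\bar\varphi(x)$ for every edge of $T_t$, the resulting increase is

$$O\Big(N^{-9}+R\sum_{e\text{ long}}\bar\varphi(x(e))\,\ell_t^2/N\Big).$$

As $R=o(x_0^2)$, the sum is also dominated by eq. (A4), summed over the long edges. This proves eq. (A1).

(c) *Unlimited time.*

In the last round, a step that starts with a long edge in the tour is a clean move with probability at least $N^{-2}$, by stage (a). There are at most $DN$ clean moves. Hence w.o.p. fewer than $N^4$ steps of the whole process start with a long edge present.

When no long edge is present, as at time 0, we have $\Psi\le N^{-9}$. At the beginning of each maximal period with a long edge present, all scaled lengths are at most $3x_0$, so $\Psi\le1$. By eq. (A1) and the maximal inequality for nonnegative supermartingales, the probability that $\Psi$ exceeds $R$ within the next $N^4$ steps is at most $e^{2-R}$. A union bound over the first $N^4$ periods shows that w.o.p. $\Psi\le R$ throughout. ■
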